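# The Memory Cost of Exploiting State–Action Equivalence in Online Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharing each observation among equivalent state–action pairs is known to speed up off-policy Q-learning. We ask how much of this gain survives when the agent must explore with limited memory. Consider a discounted MDP with $S$ states and at most $C\le S$ known equivalence classes, and a learner with $m$ bits of memory. We show that the minimax sample complexity of exploration is
$$\widetilde\Theta\big(\varepsilon^{-2}\min\{S,\ C+C^2S/m\}\big).$$
This holds for a fixed number $A\ge2$ of actions, a fixed discount factor $\gamma\ge1/2$ and a small fixed failure probability. It requires that $C$ exceed a universal constant, that $m$ exceed $SA$ by a polylogarithmic factor, and that $\varepsilon$ be at most a small constant times $1/S$. Under these conditions, the cost is linear in $C$ for a learner that can store the model. With the memory of a Q-table it is quadratic in $C$, and the worst-case benefit of the structure disappears once $C\ge\sqrt S$. The lower bound is information-theoretic, and the upper bound is attained by an explicit algorithm.

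**Keywords:** reinforcement learning; equivalence structure; model-free learning; sample complexity of exploration; memory lower bound

## 1. Introduction

In many Markov decision processes (MDPs), the same random mechanism acts at many places in the state space. One way to express this is to partition the state–action pairs into $C$ classes, such that the transition distributions within a class agree up to known permutations [2,3]. A transition observed at one pair then yields a valid sample for every pair in its class. A model-based learner therefore has only $C$ distributions to estimate.

Lyu, Côme, Zhang and Talebi [1] showed that a model-free learner can also use this structure. Their algorithm, QL-ES, applies the Q-learning update to the whole class of the visited pair. Under a fixed behavior policy, its sample complexity bound involves the time needed to cover the classes, in place of the time needed to cover all pairs. They suggest combining these shared updates with optimistic Q-learning [7], and they list model-free regret minimization among their open directions.

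This raises a natural question: when the agent chooses its own actions, can a model-free learner pay for each class only once? As is customary [5,6,14], we understand "model-free" as a restriction on memory, here to $\widetilde O(SA)$ bits. Without structure, this restriction costs essentially nothing at high accuracy [13].

We show that the answer is no. A sample can be shared among equivalent pairs only through the value estimates available when it arrives. Those estimates may change after a new class is discovered. A learner that has not retained enough about the old classes must then sample them again, and this can happen once for every new class.

**Contributions.** We measure performance by the number of steps at which the learner is not $\varepsilon$-optimal. Write $H=1/(1-\gamma)$, and let $k=\min\{m/C,S\}$ be the memory available per class.

- **Lower bound (Theorem 1).** Let $A\ge2$, $\gamma\ge1/2$ and $C\le S\le m$, with $C$ above a universal constant. For $\varepsilon\lesssim H/\sqrt{k\log 2k}$, every $m$-bit learner makes $\Omega(H^3\varepsilon^{-2}\min\{S,CS/k\})$ such steps with constant probability on some MDP.
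- **Upper bound (Theorem 2 and Corollary 1).** Suppose also that $m$ exceeds $SA$ by a polylogarithmic factor and that $\varepsilon\lesssim H/k$. Then an explicit $m$-bit algorithm makes $\widetilde O(H^4\varepsilon^{-2}\min\{SA,CS/k\})$ such steps with high probability.
- **A counterexample (Proposition 1).** Optimistic Q-learning with shared updates and class-count learning rates has no finite sample complexity for $\varepsilon\le\gamma/2$, even with three states.

For fixed $A$ and $\gamma$, the first two bounds match up to logarithmic factors. To our knowledge, they give the first memory–sample trade-off for exploration with a known equivalence structure.

## 2. Related Work

**Equivalence and shared dynamics.** Model-based exploration with shared transition laws has been studied for relocatable action models [3], for equivalence classes [2], and for exogenous noise [9]. Dann et al. [8] treat general side observations in episodic MDPs. For an equivalence structure, the leading term of their regret bound depends on $C$ in place of $SA$. These algorithms all store the estimated model. Online model-free guarantees are available for particular forms of exogenous noise [10,11], and [1] covers general equivalence structures in the off-policy setting. None of these results addresses how much memory is necessary.

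**Model-free versus model-based learning.** Without structure, the sample complexity of exploration is $\Omega(SAH^3/\varepsilon^2)$ [12]. Optimistic Q-learning achieves $\widetilde O(SAH^7/\varepsilon^2)$ [7]. Zhang, Zhou and Ji [13] achieve $\widetilde O(SAH^3/\varepsilon^2)$ for small $\varepsilon$ with $O(SA)$ space, under a variant of the criterion that evaluates the current stationary policy. With a generative model, Chen, Lu and Zhang [14] match the model-based rate at every accuracy with $\widetilde O(SA)$ space. Sun et al. [15] separate the two approaches in large observation spaces. Their separation restricts how the learner observes states, whereas ours restricts only its memory.

**Sources of the techniques.** Our lower bound uses the entropy argument for the index problem and random access codes [16,17]. Hiding many bits in a nearly uniform transition distribution also underlies the reward-free lower bound of [18]. The delaying states follow [12]. The new element is an MDP that poses a fresh index query to the same hidden bits many times, using few states per query.

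Our algorithm uses reference value functions [13,19] and backups at the current state only [20]. Its dyadic snapshots appear, for a generative model, in [14]. The analysis uses a multiplicative error bound as in [21] and discards small errors as in [13]. The new step is to store the frequent outcomes of each class and to charge the cost of resampling the others to the total movement of the value estimate.

## 3. Problem Formulation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $S,A,H,1/\varepsilon$ and $1/\delta$.

### 3.1. Discounted MDPs with an Equivalence Structure

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ have $S$ states, $A$ actions and deterministic rewards $R(s,a)\in[0,1]$. Its optimal value functions are $V^*$ and $Q^*$.

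**Definition 1.** An *equivalence structure* consists of a partition $\mathcal C$ of $\mathcal S\times\mathcal A$ and bijections $\sigma_{s,a}:[S]\to\mathcal S$, called *profiles*, such that
$$P(\sigma_{s,a}(x)\mid s,a)=p_c(x)\qquad\text{for all }c\in\mathcal C,\ (s,a)\in c,\ x\in[S],$$
for some distributions $p_c$. We call $x$ an *outcome*. The partition is *canonical* if no two of the $p_c$ are permutations of each other.

As in [1], the learner knows $R$, $\gamma$, $\mathcal C$ and the profiles, but not the $p_c$. Also as in [1], the profiles need not list outcomes in order of probability. Our lower bound uses canonical partitions, and our upper bound allows any partition.

### 3.2. Exploration with Bounded Memory

The learner follows a single trajectory $s_0,a_0,s_1,\dots$ without resets.

**Definition 2.** An *$m$-bit learner* holds a word $w_t\in\{0,1\}^m$, with $w_0$ fixed, and follows rules
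$$a_t=f_t(w_t,s_t,U_t),\qquad w_{t+1}=g_t(w_t,s_t,s_{t+1},U_t).$$
Here the $U_t$ are independent random seeds. The functions $f_t,g_t$ are arbitrary and may depend on everything that the learner knows in advance.

Thus the clock, the known structure and all computation within a step are free.

Let $\mathbb E_t$ denote expectation given $s_0,a_0,\dots,s_t$. Define the loss at time $t$ and the *sample complexity of exploration* [4,7] by
$$\Lambda_t=V^*(s_t)-\mathbb E_t\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j}),\qquad N_\varepsilon=|\{t\ge0:\Lambda_t>\varepsilon\}|.$$
With $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)$, telescoping the Bellman equation gives
$$\Lambda_t=\mathbb E_t\sum_{j\ge0}\gamma^j\Delta_{t+j}.\tag{1}$$

Fix $S,A,C,\gamma,\varepsilon$ and $\delta$. The *minimax sample complexity* $N^*(m)$ is the least $N$ with the following property. For every reward function and every structure with at most $C$ classes, some $m$-bit learner ensures $\mathbb P(N_\varepsilon>N)\le\delta$ for all $(p_c)$ and all $s_0$.

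## 4. The BM-ES Algorithm

We call the algorithm BM-ES, for bounded-memory learning with equivalence structure. It works with the normalized costs
$$v^*=1-V^*/H,\qquad q^*=1-Q^*/H,\qquad \ell=(1-R)/H.$$
These satisfy $q^*=\ell+\gamma Pv^*$ and $v^*(s)=\min_aq^*(s,a)$. The algorithm keeps an optimistic estimate $v$ of $v^*$, which starts at zero and only increases.

Given an integer $k\in[S]$ and a sufficiently large universal constant $\kappa_1$, set
$$L=\Big\lceil\kappa_1\log\frac{2SAH^2}{\varepsilon\delta}\Big\rceil,\quad \frac1\eta=\Big\lceil\frac{20LH^2}{\varepsilon}\Big\rceil,\quad \lambda=\frac{4L}\eta+3HkL^2,\quad \bar n=\Big\lceil\frac\lambda\eta\Big\rceil.$$

The first $kL$ visits to a class $c$ are its *warm-up*. The outcomes seen in them form a dictionary $\mathcal X_c$. Afterwards, the algorithm keeps a count $n_c(x)$ for each $x\in\mathcal X_c$, out of $n_c$ recorded visits.

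Outcomes outside the dictionary are not stored. Instead, the algorithm keeps snapshots $v=W_0\ge W_1\ge\dots\ge W_L=0$, where $W_j$ is refreshed after every $2^j$ changes of $v$. As in QL-ES, such an outcome is immediately applied to all pairs in the class. It adds a sample of $W_j-W_{j+1}$ to a running sum $G_j(s,a)$, taken over $n_{c,j}$ recorded visits.

For a sum $G$ of $n$ samples, we use the lower confidence bound
$$\psi(G,n)=(\sqrt G-\sqrt L)_+^2/n,\qquad \psi(G,0)=0.$$
The index of a pair $(s,a)\in c$ is
$$q(s,a)=\min\Big\{1,\ \ell(s,a)+\gamma\,\psi\Big(\sum_{x\in\mathcal X_c}n_c(x)\,v(\sigma_{s,a}(x)),\,n_c\Big)+\gamma\sum_{j=0}^{L-1}\psi\big(G_j(s,a),n_{c,j}\big)\Big\}.\tag{2}$$

**Algorithm 1** BM-ES

**Initialization:** The dictionaries are empty. All tables and counters, including the change counter $r$, are zero.

**For** $t=0,1,2,\dots$:

1. Choose the first $a_t\in\arg\min_aq(s_t,a)$, and set $u=\eta\lfloor q(s_t,a_t)/\eta\rfloor$.
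2. If $u>v(s_t)$:
   - Set $v(s_t)=u$ and increment $r$.
   - For each $j<L$ such that $2^j$ divides $r$, set $W_j=v$ and reset all $G_j(\cdot,\cdot)$ and $n_{\cdot,j}$ to zero.
3. Play $a_t$. Let $c$ be the class of $(s_t,a_t)$, and let $x=\sigma_{s_t,a_t}^{-1}(s_{t+1})$.
4. If this is a warm-up visit to $c$, add $x$ to $\mathcal X_c$ and skip steps 5 and 6.
5. If $n_c<\bar n$, increment $n_c$, and also increment $n_c(x)$ if $x\in\mathcal X_c$.
6. For each $j<L$ with $n_{c,j}<\bar n$:
   - Increment $n_{c,j}$.
   - If $x\notin\mathcal X_c$, add $(W_j-W_{j+1})(\sigma_{s,a}(x))$ to $G_j(s,a)$ for every $(s,a)\in c$.

## 5. Theoretical Guarantees

We begin with the limit that applies to every learner.

**Theorem 1.** *There are universal constants $\kappa_0>0$ and $C_0$ with the following property. Let $A\ge2$, $\gamma\in[1/2,1)$ and $C_0\le C\le S\le m$. Put $k=\min\{m/C,S\}$, and let $0<\varepsilon\le\kappa_0H/\sqrt{k\log2k}$.*

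*There is a family of MDPs with $S$ states and $A$ actions, all having the same rewards, initial state, profiles and canonical partition into at most $C$ classes. For every $m$-bit learner, some member of the family satisfies*
$$\mathbb P\Big(N_\varepsilon\ge\kappa_0\frac{H^3}{\varepsilon^2}\min\Big\{S,\frac{CS}k\Big\}\Big)\ge\kappa_0.$$

The proof is in Appendix A. In the main case, about $C/4$ classes each hide $\Theta(k)$ signs, which together exceed the memory. The agent passes through a sequence of rooms. Each room asks for one sign from every such class, and the requested position is revealed only inside that room. The agent must therefore relearn the classes in every room, at a cost of order $CH^3/\varepsilon^2$. A room needs only $O(C+k)$ states.

**Theorem 2.** *Consider any MDP with an equivalence structure of $C$ classes. Let $k\in[S]$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and define*
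$$\Gamma_k=\sum_{c\in\mathcal C}\min\{|c|,S/k\}\le\min\{SA,CS/k\}.$$
*BM-ES uses $O((SA+Ck)L^2)$ bits. With probability at least $1-\delta$,*
$$N_\varepsilon=O\Big(L^5\Big[\frac{H^4\Gamma_k}{\varepsilon^2}+\frac{H^3(Ck+S)}{\varepsilon}\Big]\Big).$$

The proof is in Appendix B. Together, the two theorems give the trade-off.

**Corollary 1.** *Let $A\ge2$, $\gamma\in[1/2,1)$, $\delta<\kappa_0$ and $C_0\le C\le S$. Let $m\ge\kappa_2SAL^2$ for a sufficiently large universal constant $\kappa_2$, and put $k=\min\{m/C,S\}$. If $\varepsilon\le\kappa_0H/k$, then*
$$\kappa_0\frac{H^3}{\varepsilon^2}\min\Big\{S,\frac{CS}k\Big\}\ \le\ N^*(m)\ \le\ \widetilde O\Big(\frac{H^4}{\varepsilon^2}\min\Big\{SA,\frac{CS}k\Big\}\Big).$$
*In particular, for fixed $A$ and $\gamma$, we have $N^*(m)=\widetilde\Theta(\varepsilon^{-2}\min\{S,C+C^2S/m\})$.*

**Proof.** Theorem 1 applies because $\log2k\le k$. For the upper bound, run BM-ES with $k'=\lfloor\min\{m/(\kappa_2CL^2),S\}\rfloor\ge1$. It fits in $m$ bits, and $k/(2\kappa_2L^2)\le k'\le k$. Since $\varepsilon\le H/k$, the second term in the bracket of Theorem 2 is at most $H^4(C+S/k)/\varepsilon^2$. Finally, $C+S/k\le2\min\{S,CS/k\}$ and $CS/k=\max\{C,C^2S/m\}$. ∎

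**Comparison with model-based learning.** For fixed $A$ and $\gamma$, Corollary 1 gives three regimes, up to logarithmic factors.

| Memory | Minimax sample complexity |
|---|---|
| $S\le m\le C^2$ | $S/\varepsilon^2$ |
| $\max\{S,C^2\}\le m\le CS$ | $C^2S/(m\varepsilon^2)$ |
| $m\ge CS$ | $C/\varepsilon^2$ |

The best model-free learner thus pays $\widetilde\Theta(\min\{S,C^2\}/\varepsilon^2)$. At $C=\sqrt S$, this is the rate already achieved by ignoring the structure [7], while storing the model saves a factor of $\sqrt S$.

The hard instances behind this separation have transition supports of order $k$. They say nothing against QL-ES on RiverSwim or grid worlds, whose class models are no larger than a Q-table.

**Comparison with QL-ES.** The guarantee in [1] counts all steps under a fixed behavior policy, including the time spent waiting to reach every class. It is consistent with Theorem 1, whose instances reveal their classes slowly.

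One might hope to obtain an online guarantee by adding shared updates to optimistic Q-learning [7], with the class-count learning rates proposed in [1] (Section 4). This rule initializes two tables $Q,\widehat Q$ at $H$ and acts greedily with respect to $\widehat Q$. At the $i$-th visit to a class, with outcome $x$, it updates every pair in the class by
$$Q(s,a)\leftarrow(1-\alpha_i)Q(s,a)+\alpha_i\Big(R(s,a)+b_i+\gamma\max_{a'}\widehat Q(\sigma_{s,a}(x),a')\Big),\tag{3}$$
and then sets $\widehat Q\leftarrow\min\{\widehat Q,Q\}$. Here $\alpha_i=(h+1)/(h+i)$ for some $h>0$.

**Proposition 1.** *Fix $\gamma\in(0,1)$, $\varepsilon\le\gamma/2$, $h>0$ and nonnegative bonuses $b_i\to0$. For every integer $N$, there is an MDP with three states, two actions and two classes on which rule (3) has $\mathbb P(N_\varepsilon\ge N)\ge1/2$.*

The proof is in Appendix C.6. A class may be visited so often that its learning rate is negligible before the values of its successors have been learned. The resets in step 2 of BM-ES prevent this.

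## 6. Conclusions

We determined how the value of a known equivalence structure for exploration depends on memory, up to logarithmic factors, for fixed $A$ and $\gamma$ and under the conditions of Corollary 1. With the memory of a Q-table, the optimal dependence on the number of classes is quadratic until it reaches the structure-oblivious rate.

Several questions remain open. Our bounds differ by one power of $H$, and by up to a factor of $A$ when $k<C$. They need not match at larger $\varepsilon$. The lower bound does not cover profiles that also reveal the order of the outcome probabilities. Finally, the hard instances mix slowly, so they do not settle regret minimization with frequent resets to a fixed state or with a small diameter.

## Appendix A. The Lower Bound: Proof of Theorem 1

### Appendix A.1. Notations and Construction

**Parameters.** Take $C_0=512$ and $D=\lfloor C/4\rfloor\ge C/8$. We distinguish two cases.

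- If $m\le CS/2^{12}$, let $K$ be the least power of two with $K\ge32m/D$. Set $B=\lfloor S/(2+D+4K)\rfloor$ and $m'=m$.
- Otherwise, set $K=32$, $B=1$ and $m'=0$.

In both cases,
$$1\le B\le D,\quad B(2+D+4K)\le S,\quad K\le512k,\quad m'+D\le\frac{DK}{16},\tag{A1}$$
and
$$BD=\Omega(\min\{S,CS/k\}).\tag{A2}$$
Indeed, in the first case $k=m/C$ and $K<64m/D\le512k\le S/8$, so $B\ge1$. Moreover, $B\le S/(4K)\le D$ because $m\ge S$, and $BD\ge\frac1{12}\min\{S,DS/K\}$. In the second case, (A1) is immediate, and (A2) follows from $k\ge S/2^{12}$.

Set
$$\beta=2\cdot10^5\,\varepsilon/H,\qquad n=\lfloor D/(16\beta^2)\rfloor.$$
If $\kappa_0$ is small enough, then $\beta\sqrt{2K\log4K}\le1$ and $n\ge1000$.

**Hidden signs.** Let $\chi_1,\dots,\chi_K:[K]\to\{\pm1\}$ be the rows of a Hadamard matrix. Define
$$\mathcal T=\Big\{\vartheta\in\{\pm1\}^K:\ \max_x\Big|\sum_j\vartheta_j\chi_j(x)\Big|\le\sqrt{2K\log4K}\Big\}.$$
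Hoeffding's inequality and a union bound give $|\mathcal T|\ge2^{K-1}$. Each $\vartheta\in\mathcal T$ defines a distribution on $[K]\times\{\pm1\}$ by
$$\nu_\vartheta(x,\zeta)=\frac1{2K}\Big(1+\beta\zeta\sum_j\vartheta_j\chi_j(x)\Big).$$
Orthogonality of the rows gives
$$\mathbb E_{\nu_\vartheta}[\zeta\chi_j(x)]=\beta\vartheta_j,\qquad \mathrm{KL}(\nu_\vartheta\,\|\,\mathrm{uniform})\le K\beta^2.\tag{A3}$$
For the second statement, the chi-square divergence equals $K\beta^2$ and dominates the KL divergence.

A member of the family is indexed by $\theta=(\theta_1,\dots,\theta_D)\in\mathcal T^D$ and by *pointers* $j_1,\dots,j_B\in[K]$.

**States and rewards.** Room $b\in[B]$ contains:

- a hub $h_b$;
- decision states $d_{b,i}$, for $i\in[D]$;
- probe states $y_{b,x,\zeta}$, for $(x,\zeta)\in[K]\times\{\pm1\}$;
- payoff states $z_{b,j,\zeta}$, for $(j,\zeta)\in[K]\times\{\pm1\}$.

The remaining states are spare. By (A1) there is at least one, which we call the *exit* and denote by $h_{B+1}$. The reward is $(1+\zeta)/2$ at $z_{b,j,\zeta}$ and $1/2$ elsewhere. The initial state is $h_1$.

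**Transitions.** Assign a sign to each action, using both signs, and identify actions with their signs. Choose distinct numbers $\tau_1,\dots,\tau_D,\tau'_1,\dots,\tau'_B$ in $(1/2,2/3)\setminus\{\gamma\}$. Actions matter only at decision states.

1. At $h_b$, $b\in[B]$, the agent stays with probability $\gamma$. It moves to $h_{b+1}$ with probability $1/(Hn)$, and to each $d_{b,i}$ with probability $(1-1/n)/(HD)$.
2. At $d_{b,i}$, under action $a$, it returns to $h_b$ with probability $\tau_i$. Otherwise, a *signal* $(x,\zeta)\sim\nu_{\theta_i}$ is drawn, and it moves to $y_{b,x,a\zeta}$.
3. At $y_{b,x,\zeta}$, it returns to $h_b$ with probability $\tau'_b$. The other outcomes are labeled by $j\in[K]$, and outcome $j$ leads to $z_{b,j,\zeta\chi_j(x)}$. Outcome $j_b$ has probability $1-\tau'_b$, and the rest have probability zero.
4. At a payoff state of room $b$, it stays with probability $\gamma$ and otherwise moves to $h_b$. At a spare state, it stays with probability $\gamma$ and otherwise moves to $h_1$.

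The pairs in rule 1 form one class, as do those in rule 4. Rule 2 gives one class for each $i$, shared by all rooms. Rule 3 gives one class for each $b$. There are $D+B+2\le C$ classes in total.

At every pair, the map from outcomes to next states is injective and does not depend on $\theta$ or the pointers. Extend it to a bijection to obtain the profile.

The partition is canonical. The largest probability in a class is its own $\tau_i$ or $\tau'_b$, except in the classes of rules 1 and 4. For those two it is $\gamma$, and their supports have different sizes.

**Lemma A1.** *At $d_{b,i}$, the optimal sign is $\theta_{i,j_b}$, and playing the other sign gives $\beta H/54\le\Delta_t\le\beta H/8$. Moreover, $\Lambda_t\le\beta H/4$ for every learner and every $t$.*

Now draw $\theta$ and the pointers independently and uniformly. Let $E_t$ be the event that $s_t$ is a decision state, the exit has not been reached, and fewer than $n$ decisions have been made earlier in the current room.

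**Lemma A2.** *For every $m$-bit learner and every $t$, we have $\mathbb P(E_t\text{ and }\Delta_t>0)\ge\mathbb P(E_t)/4$.*

### Appendix A.2. Proof of Theorem 1

Expectations below include the random choice of the MDP, while $\Lambda_t$ is evaluated in the chosen MDP.

On its first passage through a room, the agent makes at least $n$ decisions with probability $(1-1/n)^n\ge1/4$. Hence the number of times $t$ at which $E_t$ occurs has mean at least $Bn/4$. This number never exceeds $Bn$.

A passage through a room contains $n$ stays at the hub on average. Each stay has mean length $H$ and is followed by an excursion of mean length at most $H+2$. Since $H\ge2$, the mean time to reach the exit is at most $3BnH$.

Let $T=\lceil24BnH\rceil\le25BnH$. By Markov's inequality, the exit is reached by time $T$ with probability at least $7/8$. Therefore
$$\sum_{t<T}\mathbb P(E_t)\ge\frac{Bn}4-\frac{Bn}8=\frac{Bn}8.$$
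Lemmas A1 and A2 now give $\sum_{t<T}\mathbb E\Delta_t\ge\beta HBn/1728$. Using (1) and $Bn\ge1000$,
$$\begin{aligned}\sum_{t<T}\mathbb E\Lambda_t&\ge H\sum_{t<T}(1-\gamma^{t+1})\,\mathbb E\Delta_t\ \ge\ H\Big(\sum_{t<T}\mathbb E\Delta_t-\mathbb E\Lambda_0\Big)\\&\ge\beta H^2\Big(\frac{Bn}{1728}-\frac14\Big)\ \ge\ \frac{\beta H^2Bn}{4000}\ \ge\ 2\varepsilon T.\end{aligned}$$

Let $F$ be the fraction of times $t<T$ with $\Lambda_t>\varepsilon$. Since $\Lambda_t\le\beta H/4=5\cdot10^4\varepsilon$, we obtain $\mathbb EF\ge2\cdot10^{-5}$. As $F\le1$, this implies $\mathbb P(F\ge10^{-5})\ge10^{-5}$.

The same inequality must hold for some fixed member of the family. Finally, $N_\varepsilon\ge FT$ and $T=\Omega(BDH^3/\varepsilon^2)$, so (A2) proves the theorem. ∎

## Appendix B. Sample Complexity of BM-ES: Proof of Theorem 2

### Appendix B.1. Notations

Let $v_t$ and $q_t$ be the estimate and the index at the start of step $t$. Note that $v_{t+1}$ is determined before $s_{t+1}$ is observed. After the warm-up of $c$, define for $(s,a)\in c$
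$$P^{\rm in}_{s,a}f=\sum_{x\in\mathcal X_c}p_c(x)f(\sigma_{s,a}(x)),\qquad P^{\rm out}_{s,a}f=\sum_{x\notin\mathcal X_c}p_c(x)f(\sigma_{s,a}(x)),$$
and $G^{\rm in}_{s,a}[f]=\sum_{x\in\mathcal X_c}n_c(x)f(\sigma_{s,a}(x))$.

Each change raises one entry of $v\in[0,1]^S$ by at least $\eta$. Hence $r\le S/\eta<2^L$. Let $v^{(i)}$ be the estimate after $i$ changes, so that $W_j=v^{(2^j\lfloor r/2^j\rfloor)}$. Put $d_j=W_j-W_{j+1}$, so that $v=\sum_{j<L}d_j$.

*Epoch $e$ of level $j$* is the period during which $\lfloor r/2^j\rfloor=e$. Within it, $d_j$ has a fixed value $d_j^{(e)}$. This value is zero for even $e$ and equals $v^{(e2^j)}-v^{((e-1)2^j)}$ for odd $e$. Consequently,
$$d_j^{(e)}\ge0,\qquad\sum_ed_j^{(e)}\le1\quad\text{entrywise}.\tag{A4}$$

Call a sum $G$ *accurate for* $(\mu,n)$ if $n=0$ or $|\sqrt{G/n}-\sqrt\mu|\le\sqrt{L/n}$. Let $I_t$ indicate that the following conditions hold at the start of each of the steps $0,\dots,t$, for every class $c$ past its warm-up and every $(s,a)\in c$:

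- (a) $\mathcal X_c$ contains every $x$ with $p_c(x)>1/k$.
- (b) $n_c(x)$ is accurate for $(p_c(x),n_c)$, for each $x\in\mathcal X_c$.
- (c) $G^{\rm in}_{s,a}[v^*]$ is accurate for $(P^{\rm in}_{s,a}v^*,n_c)$.
- (d) $G_j(s,a)$ is accurate for $(P^{\rm out}_{s,a}d_j,n_{c,j})$, for each $j<L$.

Let $c$ be the class visited at time $t$. Set $\phi_t=1$ at a warm-up visit. Otherwise, using the values at the start of step $t$, set
$$\phi_t=\frac{\lambda\,\mathbb I\{n_c<\bar n\}}{n_c\vee1}+\frac{4L}\eta\sum_{j<L}\frac{\mathbb I\{n_{c,j}<\bar n\}\,P^{\rm out}_{s_t,a_t}d_j}{n_{c,j}\vee1}.$$
Finally, let
$$\omega_t=I_t\big(\phi_t+2\|v_{t+1}-v_t\|_1\big),\qquad e_t=(v^*-v_t)(s_t),\qquad\rho=1-\frac1{2H}.$$

**Lemma A3.** *With probability at least $1-\delta/2$, we have $I_t=1$ for all $t$.*

**Lemma A4.** *If $I_t=1$, then $v_t\le v_{t+1}\le v^*$ and*
$$\frac{\Delta_t}H+e_t\le\rho\,\mathbb E_te_{t+1}+\frac\varepsilon{4H^2}+\omega_t.$$

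**Lemma A5.** *On every trajectory, $\sum_t\omega_t\le\Phi$ for a deterministic $\Phi=O(L^4H^2\Gamma_k/\varepsilon+L^3HCk+S)$.*

### Appendix B.2. Proof of Theorem 2

The value tables and running sums contain multiples of $\eta$, and all counters are bounded. The algorithm therefore stores $O((SA+Ck)L)$ integers of $O(L)$ bits each.

For the sample complexity, put $\tilde e_t=I_te_t\in[0,1]$ and $J_t=I_t-I_{t+1}$. Note that $J_t\ge0$ and $\sum_tJ_t\le1$. If $I_t=1$, then $e_{t+1}\le\tilde e_{t+1}+J_t$. So Lemma A4 gives, whatever the value of $I_t$,
$$\frac{I_t\Delta_t}H+\tilde e_t\le\rho\,\mathbb E_t\tilde e_{t+1}+\frac\varepsilon{4H^2}+\omega_t+\mathbb E_tJ_t.$$
Iterating this inequality yields
$$\mathbb E_t\sum_{j\ge0}\rho^j\frac{I_{t+j}\Delta_{t+j}}H\le\frac\varepsilon{2H}+\mathbb E_t\sum_{j\ge0}\rho^j(\omega_{t+j}+J_{t+j}).$$
If $I_t=1$, then $\sum_j\rho^j(1-I_{t+j})\le2H\sum_j\rho^jJ_{t+j}$. Combining these bounds with (1), $\gamma\le\rho$ and $\Delta_{t+j}\le H$, we find that on $\{I_t=1\}$,
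$$\frac{\Lambda_t}H\le\frac\varepsilon{2H}+Y_t,\qquad\text{where }Y_t=\mathbb E_t\sum_{j\ge0}\rho^j(\omega_{t+j}+3HJ_{t+j}).\tag{A5}$$

Call $t$ *flagged* if $Y_t>\varepsilon/(2H)$. Lemma A5 gives $\mathbb E_t\sum_{u\ge t}Y_u\le2H(\Phi+3H)$. Thus, given any history, the expected number of flagged times from then on is at most
$$N_0=4H^2(\Phi+3H)/\varepsilon.$$
By Markov's inequality, at any stopping time the conditional probability of $\lceil2N_0\rceil$ further flagged times is at most $1/2$. Applying this repeatedly, there are at most $\lceil2N_0\rceil\lceil\log_2(2/\delta)\rceil$ flagged times with probability at least $1-\delta/2$.

On the event of Lemma A3, inequality (A5) shows that every $t$ with $\Lambda_t>\varepsilon$ is flagged. Substituting the value of $\Phi$ completes the proof. ∎

## Appendix C. Proofs of Technical Results

### Appendix C.1. Proof of Lemma A1

Let $\simeq$ denote equality up to an additive term that depends only on $b$ and, in the last expression, on $i$. The Bellman equation and (A3) give, in turn,
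$$V^*(z_{b,j,\zeta})\simeq\frac\zeta{2(1-\gamma^2)},\qquad V^*(y_{b,x,\zeta})\simeq\frac{\gamma(1-\tau'_b)\,\zeta\chi_{j_b}(x)}{2(1-\gamma^2)},$$
$$Q^*(d_{b,i},a)\simeq\frac{\gamma^2(1-\tau_i)(1-\tau'_b)\,\beta\,a\,\theta_{i,j_b}}{2(1-\gamma^2)}.$$
The gap of the wrong sign is therefore $\frac{\gamma^2}{1+\gamma}(1-\tau_i)(1-\tau'_b)\beta H$. The first factor lies in $[1/6,1/2]$, and each of the next two lies in $[1/3,1/2]$. This proves the bounds on $\Delta_t$.

Consecutive decisions are separated by a stay at a hub. Its length $X$ is geometric, with $\mathbb E\gamma^X=\gamma/(1+\gamma)\le1/2$. From any history, the expected discounted number of decisions is thus at most 2. Equation (1) gives $\Lambda_t\le\beta H/4$. ∎

### Appendix C.2. Proof of Lemma A2

Define the *skeleton* of a trajectory by erasing $(x,\zeta)$ from probe states and $(j,\zeta)$ from payoff states. The skeleton is a Markov chain whose transition probabilities depend neither on the actions nor on the hidden parameters. We can therefore generate the interaction from four independent sources:

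- the skeleton;
- the learner's seeds;
- the pointers;
- $\theta$, together with one potential signal for every $i$ and every time, these signals being independent given $\theta$.

Condition on the skeleton up to time $t-1$ and on $E_t$. This fixes the current room $b$ and the time $t_0$ at which it was entered. It also fixes the times and classes of the signals drawn during $[t_0,t)$, of which there are at most $n$. Condition further on the seeds and on all pointers other than $j_b$.

Let $Z$ consist of $w_{t_0}$ and these signals, and write $s_t=d_{b,i}$. No transition before $t_0$ involves $j_b$. Under our conditioning, the variables $i$, $j_b$ and $(\theta,Z)$ are therefore independent, and $i$, $j_b$ and $\theta$ are uniform. Moreover, $a_t$ is a function of $(Z,i,j_b)$, since these data allow us to replay the interaction from time $t_0$.

Write $\mathrm{Ent}$ for Shannon entropy. The word $w_{t_0}$ has entropy at most $m'\log2$. This includes the case $m'=0$, where $B=1$ and $t_0=0$. Given $\theta$, each signal is independent of $w_{t_0}$ and of the earlier signals. By (A3), it adds at most $K\beta^2$ to the mutual information with $\theta$. Hence, by (A1) and the choice of $n$,
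$$\begin{aligned}\sum_{i',j}\mathrm{Ent}(\theta_{i',j}\mid Z)\ge\mathrm{Ent}(\theta\mid Z)&\ge D(K-1)\log2-m'\log2-nK\beta^2\\&\ge DK\Big(\log2-\frac18\Big).\end{aligned}$$
Averaged over $i'$, $j$ and $Z$, the posterior law of $\theta_{i',j}$ thus has KL divergence at most $1/8$ from a fair sign. Pinsker's and Jensen's inequalities give
$$\frac1{DK}\sum_{i',j}\mathbb E\Big|\mathbb P(\theta_{i',j}=1\mid Z)-\frac12\Big|\le\frac14.$$
So no function of $(Z,i,j_b)$ equals $\theta_{i,j_b}$ with probability above $3/4$. Averaging over the conditioning proves the lemma. ∎

### Appendix C.3. Proof of Lemma A3

Let $G$ be a sum of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. Hoeffding [22] (Theorem 1) shows that $\mathbb P(G/n\ge y)\le e^{-n\,\mathrm{kl}(y,\mu)}$ for $y\ge\mu$, and likewise for the lower tail. Here $\mathrm{kl}$ is the Bernoulli KL divergence. Since $\mathrm{kl}(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$, the sum is accurate with probability at least $1-2e^{-L}$.

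After any stopping time, the successive outcomes of class $c$ are i.i.d. with law $p_c$. If the class is visited only finitely often, extend the sequence by independent draws.

Each class has fewer than $k$ outcomes of probability above $1/k$. The warm-up misses each of them with probability at most $e^{-L}$, which handles (a).

For (b) and (c), condition on the history at the end of the warm-up. For (d), fix a level and an epoch, and condition on the history at the later of the start of that epoch and the end of the warm-up. In each case, the function of the outcome being summed is then fixed.

Each level has at most $1+S/\eta$ epochs, and each counter takes at most $\bar n$ positive values. The total failure probability is at most
$$e^{-L}\Big[Ck+2\bar n\big(CS+SA+SAL(1+S/\eta)\big)\Big].$$
The bracket is bounded by a fixed polynomial in $L$ and $2SAH^2/(\varepsilon\delta)$. For large enough $\kappa_1$, the expression is at most $\delta/2$. ∎

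### Appendix C.4. Proof of Lemma A4

Suppose that $G$ is accurate for $(\mu,n)$. If $n\ge1$, then
$$\mu\ge\psi(G,n)\ge\big(\sqrt\mu-2\sqrt{L/n}\big)_+^2\ge\mu-4\sqrt{\mu L/n}.$$
The arithmetic–geometric mean inequality gives
$$\mu-\eta-\frac{4L\mu}{\eta(n\vee1)}\le\psi(G,n)\le\mu,\tag{A6}$$
which is also true for $n=0$. Similarly, for $n\ge1$,
$$\frac Gn\le\big(\sqrt\mu+\sqrt{L/n}\big)^2\le\Big(1+\frac1{2H}\Big)\mu+\frac{3HL}n.\tag{A7}$$
We also use that $\psi(\cdot,n)$ is nondecreasing and $(1/n)$-Lipschitz.

**Optimism.** Suppose that $I_t=1$ and $v_t\le v^*$. During the warm-up of a class, its indices equal $\ell\le q^*$. Afterwards, conditions (c) and (d) and inequality (A6) bound the second argument of the minimum in (2) by
$$\ell+\gamma P^{\rm in}v^*+\gamma P^{\rm out}v_t\le q^*\le1.$$
So the truncation in (2) is inactive, $q_t\le q^*$, and $v_{t+1}\le v^*$. Induction from $v_0=0$ proves the first claim.

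**One-step error.** Consider the pair $(s_t,a_t)$ after the warm-up of its class, and omit its subscript. For $n_c\ge1$, the Lipschitz property gives
$$\psi(G^{\rm in}[v_t],n_c)\ge\psi(G^{\rm in}[v^*],n_c)-\frac{G^{\rm in}[v^*-v_t]}{n_c}.$$
Apply (A6) to the first term. Apply (A7) to each of the at most $kL$ counts in the second term, using $0\le v^*-v_t\le1$. This yields
$$P^{\rm in}v^*-\psi(G^{\rm in}[v_t],n_c)\le\Big(1+\frac1{2H}\Big)P^{\rm in}(v^*-v_t)+\eta+\frac\lambda{n_c\vee1}.$$
The bound is trivial for $n_c=0$. Since $v_t=\sum_jd_j$, inequality (A6) also gives
$$P^{\rm out}v^*-\sum_j\psi(G_j,n_{c,j})\le P^{\rm out}(v^*-v_t)+L\eta+\sum_j\frac{4L\,P^{\rm out}d_j}{\eta(n_{c,j}\vee1)}.$$
Any fraction whose counter has reached $\bar n$ is at most $\eta$. Also, $\gamma(1+\frac1{2H})\le\rho$. Therefore
$$(q^*-q_t)(s_t,a_t)\le\rho\,\mathbb E_t\big[(v^*-v_t)(s_{t+1})\big]+2(L+1)\eta+\phi_t.\tag{A8}$$
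This holds during the warm-up too, because then $\phi_t=1$.

To finish, observe that
$$\frac{\Delta_t}H+e_t=q^*(s_t,a_t)-v_t(s_t),\qquad v_t(s_t)\ge q_t(s_t,a_t)-\eta-\|v_{t+1}-v_t\|_1,$$
and that $(v^*-v_t)(s_{t+1})\le e_{t+1}+\|v_{t+1}-v_t\|_1$. Combine these facts with (A8) and $(2L+3)\eta\le\varepsilon/(4H^2)$. ∎

### Appendix C.5. Proof of Lemma A5

Warm-up visits contribute at most $CkL$. Monotonicity of $v$ gives $\sum_t\|v_{t+1}-v_t\|_1\le S$. Successive visits to a class see distinct values of $n_c$ until the cap is reached. So the first term of $\phi_t$ contributes at most $C\lambda(2+\log\bar n)$.

For the second term, fix a class $c$ and a level $j$. We may assume that the warm-up of $c$ ends with condition (a) satisfied, since otherwise the contribution is zero. Put
$$\mu_e=\max_{(s,a)\in c}P^{\rm out}_{s,a}d_j^{(e)}.$$
Within an epoch, successive visits see distinct values of $n_{c,j}$ until the cap is reached. Epoch $e$ thus contributes at most $(4L/\eta)\mu_e(2+\log\bar n)$.

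We bound $\sum_e\mu_e$ in two ways. Replacing the maximum by a sum and using (A4) gives $\sum_e\mu_e\le|c|$. Alternatively, outcomes outside $\mathcal X_c$ have probability at most $1/k$, and each profile is a bijection. Hence $\mu_e\le\|d_j^{(e)}\|_1/k$, and (A4) gives $\sum_e\mu_e\le S/k$.

Summing over classes and levels,
$$\sum_t\omega_t\le CkL+2S+(2+\log\bar n)\Big(C\lambda+\frac{4L^2}\eta\Gamma_k\Big).$$
The lemma follows from $\log\bar n=O(L)$, $1/\eta=O(LH^2/\varepsilon)$ and $C\le\Gamma_k$. ∎

### Appendix C.6. Proof of Proposition 1

The states are $1,2,3$, and the agent starts at 1. The four pairs at states 1 and 2 form one class. It has a rare outcome of probability $p$ and a common outcome of probability $1-p$.

| Pair | Reward | Next state (common) | Next state (rare) |
|---|---|---|---|
| State 1, either action | $1$ | 1 | 2 |
| State 2, safe | $1-\gamma/4$ | 2 | 1 |
| State 2, risky | $1$ | 3 | 1 |

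At state 3, both actions have reward zero and lead to state 2. These two pairs form the second class.

At $p=0$, the safe action is optimal, and the risky action has gap $\gamma-\gamma(1+\gamma)/4>\gamma/2$. By continuity, this gap exceeds $\varepsilon$ for all small $p$.

During the initial stay at state 1, the targets in (3) for the pairs at state 1 and for the risky pair are at least $H$. So $\max_a\widehat Q(s,a)$ remains $H$ at every state. The targets for the safe pair are $H-\gamma/4+b_i$. Since $b_i\to0$ and $\sum_i\alpha_i=\infty$, a stay of at least $i_0$ steps forces $\widehat Q(2,\text{safe})\le H-\gamma/8$, for some $i_0$ independent of $p$. Increase $i_0$ so that also
$$H(1-\alpha_{i_0})^{2N}>H-\gamma/8.$$

With probability tending to one as $p\downarrow0$, the initial stay lasts at least $i_0$ steps, and no rare outcome occurs in the $2N$ steps after it ends. All targets are nonnegative, so $\widehat Q(2,\text{risky})>H-\gamma/8$ throughout those $2N$ steps. The agent therefore plays the risky action $N$ times, and each of these steps has $\Lambda_t>\varepsilon$ by (1). ∎
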